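# A Short Proof of the Tight Bound for Piecewise-Linear Relaxations of the Pooling Problem

Claude

*Autonomous unpublished manuscript*

Replacing each bilinear term in the *pq*-formulation of the standard pooling problem by piecewise-linear estimators gives a mixed integer linear programming (MILP) relaxation. Dey and Gupte (2015) showed that its value is at most $n$ times the optimal value, where $n$ is the number of output nodes. They also showed that no choice of estimators made in advance can improve this factor. We give a short, self-contained proof of their theorem. The upper bound follows their argument. For the lower bound, we replace their perturbation analysis with the pigeonhole principle: two exactly mixed flows lie in the same convex piece of the relaxation, and the output requirements are read off from their midpoint. The resulting instance has two inputs, one pool and one specification. With a third input and a second specification, the ratio $n$ is attained exactly.

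*Key words:* Pooling Problem, Bilinear Programming, Mixed Integer Programming, Piecewise-Linear Relaxations, Midpoint Lemma

## 1. Introduction: Pooling Problem and its Relaxations

### 1.1. The Pooling Problem

In the pooling problem of Haverly (1978), raw materials travel from input nodes $I$ to output nodes $J$, either directly or through one of the pool nodes $L$. Material from input $i$ has value $\lambda^i_k$ for each specification $k\in K$, and these values blend linearly. Output $j$ accepts a blend only if its $k$th value lies in $[a^j_k,b^j_k]$. Nodes and arcs have positive capacities $c$, arcs have weights $f$ of either sign, and the goal is a flow of largest weight. Throughout, $J=\{1,\dots,n\}$.

We use the *pq*-formulation of Tawarmalani and Sahinidis (2002). The variables $y_{ij}$ and $y_{lj}$ are the flows into output $j$ from input $i$ and from pool $l$. The variable $v_{ilj}$ is the flow on the path $i\to l\to j$, and $q_{il}$ is the share of input $i$ in pool $l$. Variables exist only for arcs and paths of the network, and each constraint holds for all values of its free indices. Writing $Y_j:=\sum_i y_{ij}+\sum_l y_{lj}$, the problem is

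$$\max_{q,y,v}\ \sum_{i,j} f_{ij}y_{ij}+\sum_{i,l,j}(f_{il}+f_{lj})v_{ilj} \tag{1a}$$

$$\text{s.t.}\quad v_{ilj}=q_{il}y_{lj} \tag{1b}$$

$$\sum_i q_{il}=1,\qquad q,y,v\ge 0 \tag{1c}$$

$$a^j_kY_j\ \le\ \sum_i\lambda^i_k\Big(y_{ij}+\sum_l v_{ilj}\Big)\ \le\ b^j_kY_j \tag{1d}$$

$$\sum_j y_{ij}+\sum_{l,j}v_{ilj}\le c_i,\qquad \sum_j y_{lj}\le c_l,\qquad \sum_i y_{ij}+\sum_{i,l}v_{ilj}\le c_j \tag{1e}$$

$$\sum_j v_{ilj}\le c_{il},\qquad y_{lj}\le c_{lj},\qquad y_{ij}\le c_{ij} \tag{1f}$$

$$\sum_i v_{ilj}=y_{lj},\qquad \sum_j v_{ilj}\le c_l\,q_{il}. \tag{1g}$$

Its optimal value is denoted by $z^*$. The *pq-relaxation* replaces (1b) by the inequalities of McCormick (1976),

$$\max\{0,\ y_{lj}+c_{lj}q_{il}-c_{lj}\}\ \le\ v_{ilj}\ \le\ \min\{y_{lj},\ c_{lj}q_{il}\}. \tag{2}$$

Both (1g) and (2) hold automatically at any point satisfying (1b), (1c) and the capacity constraints (1e)–(1f).

### 1.2. MILP Based Relaxations

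A function on a rectangle is *piecewise-linear* if it is continuous and the rectangle is a union of finitely many polytopes, on each of which the function is affine.

**Definition 1 (Piecewise-Linear Relaxation Scheme; Dey and Gupte 2015).** A *scheme* fixes in advance, for each $\theta>0$, piecewise-linear functions $h^\theta,g^\theta$ on $[0,1]\times[0,\theta]$ with $h^\theta(\alpha,\beta)\le\alpha\beta\le g^\theta(\alpha,\beta)$. Put

$$S^\theta:=\{(\alpha,\beta,\chi)\in[0,1]\times[0,\theta]\times\mathbb R:\ h^\theta(\alpha,\beta)\le\chi\le g^\theta(\alpha,\beta)\}.$$

The associated *piecewise-linear relaxation* maximizes (1a) subject to (1c)–(1g), (2) and $(q_{il},y_{lj},v_{ilj})\in S^{c_{lj}}$ for all $i,l,j$. Its optimal value is denoted by $z^S$.

Gounaris et al. (2009) compare MILP models of such relaxations computationally.

## 2. Overview of Results

Section 3 proves the main theorem of Dey and Gupte (2015, Theorem 1) in full. Their upper bound is already short, and we keep its idea of serving one output at a time. The same splitting by outputs appears in Xiang et al. (2026, Section 3).

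The difficulty lies in the lower bound, for which the original proof is the only one we know. That proof studies the slopes of $g^1$ and $h^1$ to locate two complementary points where both estimators are inexact. It then extends the errors to a neighborhood and chooses perturbations below three separate tolerances. Finally, it checks the constraints one by one at the perturbed point, and bounds $z^*$ on a two-pool instance by a distance estimate. Our proof has none of these steps. It uses only that the relaxation is a finite union of convex sets containing the exactly mixed flows.

Two ingredients come from earlier work. Giving the outputs distinct exact requirements, so that a pool can serve only one of them, is the device of Dey and Gupte. Applying the pigeonhole principle and taking a midpoint is the argument behind the *midpoint lemma* of Lubin, Zadik and Vielma (2017, Lemma 2 and Proposition 3). They used it to show that the matrices of rank at most one have no mixed integer convex formulation. We add a curve of flows on which *every* midpoint of two distinct points delivers $n$ different blends, so that the requirements can be chosen after the midpoint. All the arguments we need are given below.

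Section 4, which is not needed for the theorem, shows that a slightly larger instance attains the ratio $n$ exactly.

## 3. Quality of Piecewise-Linear Relaxations

**Theorem 1 (Dey and Gupte 2015).** *Fix a piecewise-linear relaxation scheme and an integer $n\ge1$.*

1. *Every instance with $n$ output nodes satisfies $z^S\le nz^*$.*
2. *For every $\epsilon>0$, some instance with $n$ output nodes satisfies $z^S\ge(n-\epsilon)z^*$ and $z^*>0$.*

For the first part, observe that a pool serving a single output can adopt whatever composition that output receives from it.

**Proposition 1.** *Every point $x=(q,y,v)$ satisfying (1c)–(1g) has objective value at most $nz^*$.*

*Proof.* For each $j\in J$, form a point $x^{(j)}$ from $x$ as follows. Keep the flows that end at $j$ and set all other flows to zero. At every pool $l$ with $y_{lj}>0$, reset $q_{il}:=v_{ilj}/y_{lj}$ for all $i$.

The equation $\sum_i v_{ilj}=y_{lj}$ shows that the new shares sum to one, and that $v_{ilj}=0$ whenever $y_{lj}=0$. Hence $x^{(j)}$ satisfies (1b) and (1c). Constraint (1d) is unchanged at $j$ and reads $0\le0\le0$ at the other outputs. The capacities hold because no flow has increased.

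So each $x^{(j)}$ is feasible for (1) and has value at most $z^*$. These $n$ values add up to the value of $x$. $\square$

For the second part, we average two flows whose pool compositions differ. If the outputs draw on the two flows in different proportions, each output receives its own blend. A real pool cannot achieve this.

**Proposition 2.** *For every scheme, every $n\ge1$ and every $\epsilon>0$, there is an instance with rational data, two inputs, one pool, one specification and $n$ outputs such that $z^*=1$ and $z^S\ge n-\epsilon$.*

*Proof.* Join inputs $1$ and $2$ to the pool, and join the pool to every output. The outputs and the arcs entering them have capacity $1$, and all other capacities are $n$. Arcs entering outputs have weight $1$, and the other arcs have weight $0$. We omit the pool index, so by (1g) the objective is $\sum_j y_j$.

Let $R$ be the set defined by all constraints of the piecewise-linear relaxation except (1d). It does not depend on the specification data, which we choose later. For $0<r<1$, define the point $x(r)$ by

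$$q=(r,\,1-r),\qquad y_j=r^j,\qquad v_{ij}=q_i\,y_j, \tag{3}$$

where $r^j$ is the $j$th power of $r$. This point satisfies (1b), (1c) and the capacities, so $x(r)\in R$.

**Claim 1.** *There are rationals $0<s<t<1$ with $s^n\ge1-\epsilon/n$ such that $\bar x:=\frac12\big(x(s)+x(t)\big)\in R$.*

Over the intersection of a piece of $g^1$ with a piece of $h^1$, the set $S^1$ is a polytope. Thus $S^1$ is a finite union of polytopes. So is $R$, since it is defined by linear constraints and $2n$ conditions of membership in $S^1$. Infinitely many rationals $r\in(0,1)$ satisfy $r^n\ge1-\epsilon/n$. Two of the corresponding points $x(r)$ therefore lie in the same polytope, and so does their midpoint. $\diamond$

Write $\bar x=(\bar q,\bar y,\bar v)$. The share of input $1$ in the flow that $\bar x$ sends to output $j$ is

$$\mu_j:=\frac{\bar v_{1j}}{\bar y_j}=\frac{s^{j+1}+t^{j+1}}{s^j+t^j}=s+\frac{t-s}{1+(s/t)^j}. \tag{4}$$

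Since $0<s/t<1$, we have $0<\mu_1<\dots<\mu_n<1$. Complete the instance with one specification, setting $\lambda^1=1$, $\lambda^2=0$ and $a^j=b^j=\mu_j$. Constraint (1d) becomes

$$v_{1j}=\mu_j\,y_j\qquad\forall j\in J. \tag{5}$$

**Claim 2.** $z^*=1$.

By (1b) and (5), $y_j>0$ forces $q_1=\mu_j$. Hence at most one output receives flow, and $z^*\le1$. Taking $q_1=\mu_1$ and sending one unit to output $1$ attains this value. $\diamond$

**Claim 3.** $z^S\ge n-\epsilon$.

The point $\bar x$ lies in $R$, and it satisfies (5) by the definition of $\mu_j$. Its value is $\sum_j\frac12(s^j+t^j)\ge ns^n\ge n-\epsilon$. $\diamond$ $\square$

*Proof of Theorem 1.* Every feasible point of the relaxation satisfies (1c)–(1g), so Proposition 1 gives the first part. Proposition 2 gives the second. $\square$

**Remark 1.** The requirements need not be equalities. Claims 2 and 3 remain valid for any pairwise disjoint intervals $[a^j,b^j]$ with $a^j<\mu_j<b^j$.

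## 4. Attaining the Ratio Exactly

The loss of $\epsilon$ occurs because $x(r)$ does not quite fill the outputs. A third input can supply the remainder. We prove this for a wider class of relaxations, using the parity form of the midpoint argument (Lubin, Zadik and Vielma 2017; see Lubin, Vielma and Zadik 2017, Lemma 2, for the count of integer variables).

Extend the network of Proposition 2 by an input $3$ of capacity $n$, joined directly to every output by an arc of capacity $1$ and weight $1$. Let $P$ be the set of points on this network that satisfy all constraints of (1) except (1d).

**Proposition 3.** *Let $C$ be a convex set, fixed before the specification data, and suppose that*

$$R:=\{x:\ (x,u,w)\in C\text{ for some }u\in\mathbb R^m,\ w\in\mathbb Z^d\}$$

*contains $P$. Then there are data $\lambda,a,b$ for two specifications such that $z^*=1$, while some point of $R$ satisfies (1d) and has value $n$. Each entry of these data is a rational number with $O(n(d+1))$ bits.*

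*Proof.* Extend (3) by $y_{3j}=1-r^j$. Then $x(r)\in P$, and $Y_j=1$ for every $j$. For each of the $2^d+1$ values $r=p/(2^d+2)$, $p=1,\dots,2^d+1$, choose $(x(r),u(r),w(r))\in C$ with $w(r)$ integral. Two of these values, $s<t$, satisfy $w(s)\equiv w(t)\pmod 2$. The midpoint of the two triples lies in $C$ and has an integral last block. Hence $\bar x:=\frac12(x(s)+x(t))\in R$.

Set $\lambda^1=(1,0)$, $\lambda^2=(0,1)$, $\lambda^3=(0,0)$ and $a^j=b^j=(\bar v_{1j},\bar v_{2j})$. All entries lie in $[0,1]$ and have denominators dividing $2(2^d+2)^{n+1}$. Constraint (1d) now reads

$$v_{ij}=\bar v_{ij}\,Y_j\qquad(i=1,2,\ j\in J).$$

The point $\bar x$ satisfies it and has value $n$.

Consider a feasible point of (1) with $Y_j>0$. Then $q_iy_j=\bar v_{ij}Y_j$ for $i=1,2$. Adding these equations gives $y_j=\bar y_jY_j>0$, so $q_1=\mu_j$, with $\mu_j$ as in (4). Again at most one output receives flow, and $z^*\le1$. The flows of $\bar x$ into output $1$, together with $q_1=\mu_1$, attain this value. $\square$

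**Corollary 1.** *For every piecewise-linear relaxation scheme and every $n\ge1$, some instance with three inputs, one pool, two specifications and $n$ outputs has $z^*=1$ and $z^S=n$.*

*Proof.* As in Claim 1, the relaxation without (1d) is a union of polytopes $Q_1,\dots,Q_d$, and this union contains $P$. It has the form required in Proposition 3, with $m=0$ and $C=\operatorname{conv}\bigcup_{p}(Q_p\times\{e_p\})$, where $e_p$ is the $p$th unit vector. Hence some instance has $z^*=1$ and $z^S\ge n$. Proposition 1 gives $z^S\le n$. $\square$

## 5. Comments

The lower bounds concern relaxations that are fixed before the output requirements $a,b$, as in Definition 1. This restriction cannot be dropped. For networks with one pool and no direct arcs, which include the instance of Proposition 2, Dey and Gupte (2015, Appendix A) give an exact MILP formulation that uses $a$ and $b$. Their results on hardness of approximation and on MILP restrictions are separate from Theorem 1 and are not treated here.

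Our two constructions leave one point unsettled.

**Question 1.** Proposition 2 approaches the ratio $n$ with one specification, and Corollary 1 attains it with two. Can it be attained for every scheme with one specification, if no arc has a larger capacity than either of its end nodes?
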